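# The Price of Two Cuts in Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-cut dual dynamic programming (DDP), proposed by Barros, Guigues, Liang and Monteiro, stores two cuts per stage and shares its known dimension-free complexity bound with multi-cut DDP. This paper shows that the two methods can be very far apart on the quadratically penalized problems to which that bound is applied. There are such problems with $T$ stages, five state variables and a fixed condition number on which multi-cut DDP needs polynomially many iterations in $T$ per digit of accuracy, while two-cut DDP needs $2^{2^{\Omega(T)}}$. A linear convergence theorem shows that $2^{2^{O(T)}}$ iterations per digit always suffice. The loss is caused by the aggregation weights: a different choice of weights gives a two-cut method with a dimension-free bound that is singly exponential in $T$.

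## 1 Introduction

The starting point of this paper is the multistage convex problem

$$
\min\Big\{\sum_{t=1}^T E_t(x_t):\ A_tx_t+B_tx_{t-1}=b_t,\ \ x_t\in X_t\subset\mathbb R^{n_t},\ \ t=1,\dots,T\Big\},\tag{1}
$$

where $x_0$ is given and $T\ge2$. Barros, Guigues, Liang and Monteiro [1] penalize the constraints and add a small strongly convex term to each $E_t$. This produces a *penalized problem*

$$
F^\star=\min_{x\in X_1\times\cdots\times X_T}F(x),\qquad F(x)=\sum_{t=1}^TF_t(x_t,x_{t-1}),\tag{2}
$$

in which $F_t(u,x)=f_t(u)+\frac\rho2\|A_tu+B_tx-b_t\|^2$ and $f_t$ is $\mu$-strongly convex. We measure its conditioning by a bound $\kappa\ge1$ on $\rho\|B_t\|^2/\mu$.

They solve (2) with FDDP, a framework for the deterministic version of the method of Pereira and Pinto [9]. It contains multi-cut DDP, which keeps every cut, and two-cut DDP, which keeps the newest cut and one aggregate. For both they obtain the dimension-free bound

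$$
\mathcal O\Big(\big(T^2D^4/\bar\varepsilon^4\big)^{2^{T-1}-1}\log(1/\bar\varepsilon)\Big)\tag{3}
$$

on the number of iterations needed to solve (1) to accuracy $\bar\varepsilon$, where $D$ bounds the diameters of the $X_t$. A stochastic extension appears in [2].

Cut aggregation goes back to Kiwiel [4]. For proximal bundle methods, the analyses in [3, 7] give the same worst-case order with two cuts as with all cuts, although retained cuts help under piecewise smoothness [8]. For DDP in fixed dimension, bounds polynomial in $T$ are due to Lan [5] and to Zhang and Sun [10], and Leclère [6] extended them to randomly sampled forward passes. These analyses keep every cut. The lower bounds of [10] are exponential in the dimension, but polynomial in $T$ when the dimension is fixed.

This leaves a question that, to our knowledge, has not been asked: *how much can DDP lose by aggregating its cuts?* The hard features of the general theory, namely nonsmooth coupling and high dimension, can both be removed, and the loss is still doubly exponential in $T$. There are three contributions.

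**A separation in fixed dimension.** For all large $\kappa$ and all $T\ge7$, we construct a penalized problem with five state variables on which two-cut DDP converges exactly linearly, with factor at least $1-\kappa^{-2^{\lfloor (T-1)/3\rfloor}}$. For fixed $\kappa$, multi-cut DDP needs $\mathcal O(T^{17/2})$ iterations per digit on the same problem. If valid initial cuts may be supplied, a quadratic problem with four state variables suffices.

**Linear convergence of FDDP.** Every instance of FDDP converges linearly on (2), with factor at most $1-(12\kappa)^{-2^{T-1}}$. Thus the worst-case coefficient of $\log(1/\bar\varepsilon)$ for two-cut DDP is $\kappa^{2^{\Theta(T)}}$.

**A faster method with two cuts.** Aggregating with products of backward-pass multipliers reduces this coefficient to $(4\kappa)^{T-1}$. For problem (1), this replaces (3) by $\mathcal O(TD^2/\bar\varepsilon^2)^{T-1}$ times a logarithm.

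Section 2 describes the methods and states the results. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Appendix A treats the initialization of the slow run.

### 1.1 Basic definitions and notation

Norms are Euclidean unless indicated. We regard $\mathbb C^n$ as $\mathbb R^{2n}$, with $\langle a,b\rangle=\operatorname{Re}\sum_l a_lb_l^*$. A superscript $*$ denotes the conjugate or the adjoint. The *tangent* of a differentiable function at a point is its linearization there. The affine function $\langle s,\cdot\rangle-c$ has *slope* $s$ and *depth* $c$. We write $\log_+=\max\{0,\log\}$, and $a\sim b$ means $a/b\to1$.

## 2 DDP methods for penalized problems

Subsection 2.1 gives the assumptions. Subsection 2.2 recalls FDDP and states the main theorem. Subsection 2.3 introduces the new weights, and Subsection 2.4 returns to problem (1).

### 2.1 Problem formulation

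We say that (2) has *condition number at most* $\kappa\ge1$ if, for every $t$:

- **A0.** $X_t$ is a nonempty compact convex set of diameter at most $D$;
- **A1.** $f_t:\mathbb R^{n_t}\to\mathbb R$ is $\mu$-strongly convex, with $\mu>0$;
- **A2.** $\rho\|B_t\|^2\le\kappa\mu$.

For a convex lower semicontinuous function $\Gamma:X_{t+1}\to\mathbb R$, put

$$
\mathcal V_t(x;\Gamma)=\min_{u\in X_{t+1}}F_{t+1}(u,x)+\Gamma(u),\qquad x\in\mathbb R^{n_t}.\tag{4}
$$

The cost-to-go functions are $\mathcal Q_T=0$ and $\mathcal Q_t=\mathcal V_t(\cdot;\mathcal Q_{t+1})$.

Dividing the costs by $\mu$ and rescaling $(A_t,B_t,b_t)$ gives $\mu=\rho=1$ without changing the trial points. We use this normalization in the next proposition and in Section 4.

**Proposition 2.1.** *Let $\mu=\rho=1$ and $V=\mathcal V_t(\cdot;\Gamma)$.*

*a) $V$ is convex and differentiable. Its tangent $\ell$ at $x$ satisfies $V\le\ell+\frac\kappa2\|\cdot-x\|^2$.*

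*b) If $\Lambda$ is affine and $\varphi=V-\Lambda\ge0$ on $\mathbb R^{n_t}$, then $\|\nabla\varphi\|^2\le2\kappa\varphi$ and $\sqrt\varphi$ is $\sqrt{\kappa/2}$-Lipschitz.*

*c) The minimizer in (4) is a $(\sqrt\kappa/2)$-Lipschitz function of $x$.*

*Proof.* The function $V$ is convex by partial minimization, and $V-\frac\kappa2\|\cdot\|^2$ is a minimum of concave functions. This gives a). Consequently

$$
0\le\varphi(x')\le\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\tfrac\kappa2\|x'-x\|^2 .
$$

Minimizing the right side over $x'$ gives the gradient bound. With that bound, the right side is at most $(\sqrt{\varphi(x)}+\sqrt{\kappa/2}\,\|x'-x\|)^2$, which proves b).

For c), let $u,u'$ be the minimizers for $x,x'$, and let $w=A_{t+1}(u-u')$. The optimality conditions give
$$\|u-u'\|^2\le-\|w\|^2-\langle w,B_{t+1}(x-x')\rangle\le\tfrac\kappa4\|x-x'\|^2.\qquad\square$$

### 2.2 FDDP and its two-cut instance

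The framework of [1] maintains approximations $\Gamma_t^k\le\mathcal Q_t$, with $\Gamma_T^k=0$.

---

**FDDP.** The inputs are $\bar\varepsilon>0$ and a feasible point $x^0$.

**Step 1.** For $t=T-1,\dots,1$, let $\Gamma_t^1$ be the tangent of $\mathcal V_t(\cdot;\Gamma^1_{t+1})$ at $x_t^0$. Set $k=1$.

**Step 2 (forward pass).** Starting from $x_0^k=x_0$, let $x_t^k$ and $m_{t-1}^k$ be the minimizer and the minimum of $F_t(\cdot,x_{t-1}^k)+\Gamma_t^k$ on $X_t$, for $t=1,\dots,T$.

**Step 3.** Stop if $p_0^k:=\min_{0\le j\le k}F(x^j)-m_0^k\le\bar\varepsilon$.

**Step 4 (backward pass).** For $t=T-1,\dots,1$, let $\ell_t^{k+1}$ be the tangent of $\mathcal V_t(\cdot;\Gamma_{t+1}^{k+1})$ at $x_t^k$. Choose a shadow $\overline\Gamma_t^k$ and set $\Gamma_t^{k+1}=\max\{\overline\Gamma_t^k,\ell_t^{k+1}\}$. After the pass, increase $k$ and return to Step 2.

---

A *shadow* is a convex lower semicontinuous minorant of $\mathcal Q_t$ on $X_t$ that gives the same minimizer and minimum as $\Gamma_t^k$ in Step 2. *Multi-cut DDP* takes $\overline\Gamma_t^k=\Gamma_t^k$. *Two-cut DDP* takes $\overline\Gamma_t^1=\Gamma_t^1$ and

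$$
\overline\Gamma_t^k=(1-\theta_t^k)\,\overline\Gamma_t^{k-1}+\theta_t^k\,\ell_t^k ,\tag{5}
$$

where $\theta_t^k\in[0,1]$ is the Lagrange multiplier of $\ell_t^k$ in Step 2.

Statements about all $k$ refer to the run without the stopping test. The main result is the following.

**Theorem 2.2.** *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $T\ge7$, the following statements hold for some*
$$0<\eta\le\kappa^{-2^{\lfloor (T-1)/3\rfloor}} .$$

*a) There is a problem (2) with condition number at most $\kappa$, dimensions $n_t\le4$, quadratic costs, and balls $X_t$ of radius $20$, together with affine functions $\Gamma_t^1\le\mathcal Q_t$ and a point $x^0$, such that two-cut DDP started at Step 2 has $p_0^1\ge1$ and*
$$p_0^k=(1-\eta)^{k-1}p_0^1\qquad(k\ge1).$$

*b) There is a problem (2) with condition number at most $\kappa$ and $n_t\le5$, together with a point $x^0$, such that two-cut DDP started at Step 1 has*
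$$p_0^k=(1-\eta)^{k-4}p_0^4>0\qquad(k\ge4).$$

No tie-breaking is involved: the trial points, cuts and shadows of these runs are uniquely determined. The next theorem shows that the rate cannot be worse than doubly exponential.

**Theorem 2.3.** *Let A0–A2 hold and put $N=(12\kappa)^{2^{T-1}}$. Every instance of FDDP stops within $3+N\log_+(\kappa\mu NTD^2/\bar\varepsilon)$ iterations.*

### 2.3 Methods with consistent approximations

Call a family $(\Gamma_t)$ of polyhedral convex functions, with $\Gamma_T=0$, *consistent* if

$$
\Gamma_t\le\mathcal V_t(\cdot;\Gamma_{t+1})\quad\text{on }\mathbb R^{n_t},\qquad t=1,\dots,T-1.
$$

This is called the sub-Bellman inequality in [6]. Step 1 produces a consistent family, and multi-cut DDP preserves consistency. Rule (5) need not preserve it, since stage $t$ may retain a cut derived from information that stage $t+1$ has discarded. The following method avoids this while storing two cuts per stage.

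---

**Product-weight DDP.** Perform Steps 1–3 of FDDP, with each $\Gamma_t^k$ affine, and replace Step 4 by the following.

**Step 4′.** Put $\Gamma_T^+=0$. For $t=T-1,\dots,1$, let $\ell_t$ be the tangent of $\mathcal V_t(\cdot;\Gamma_{t+1}^+)$ at $x_t^k$, and set $\Gamma_t^+=\max\{\Gamma_t^k,\ell_t\}$. Let $\tilde\theta_t$ be a multiplier of $\ell_t$ in the problem defining $\mathcal V_{t-1}(x_{t-1}^k;\Gamma_t^+)$. After the pass, set
$$
\Gamma_t^{k+1}=(1-\pi_t)\Gamma_t^k+\pi_t\ell_t,\qquad \pi_t=\tilde\theta_1\tilde\theta_2\cdots\tilde\theta_t .
$$
Increase $k$ and return to Step 2.

---

For any of the methods, write $g^k=F(x^k)-m_0^k$, so that $p_0^k\le g^k$.

**Theorem 2.4.** *Let A0–A2 hold. Put $N=(4\kappa)^{T-1}$ and $L=\log_+(Ng^1/\bar\varepsilon)$.*

*a) Product-weight DDP and multi-cut DDP stop within $2+NL$ iterations.*

*b) If $n_t\le n$ for all $t$, multi-cut DDP also stops within $1+T\big(1+\sqrt{8\kappa T^3}\big)^n(1+2L)$ iterations.*

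Part b) is Lan's packing argument [5], applied at each scale of the gap. With $n=5$ it applies to the problem of Theorem 2.2(b) and gives the announced separation.

### 2.4 Complexity for problem (1)

Let $p^\star$ be a Lagrange multiplier for the equality constraints of (1). Take $\rho=(4\|p^\star\|+8)/\bar\varepsilon$ and $f_t=E_t+\frac{\bar\varepsilon}{2TD^2}\|\cdot-\hat x_t\|^2$, with any $\hat x_t\in X_t$. By the proof of [1, Theorem 2.4], every $\bar\varepsilon/2$-solution of (2) then has objective error and constraint violation at most $\bar\varepsilon$ in (1). Theorem 2.4(a) therefore gives the following.

**Corollary 2.5.** *With these parameters, product-weight DDP and multi-cut DDP solve (1) to accuracy $\bar\varepsilon$ within $2+N\log_+(2Ng^1/\bar\varepsilon)$ iterations, where*
$$
N=\Big(4\max\Big\{1,\ \frac{(4\|p^\star\|+8)\,TD^2\max_t\|B_t\|^2}{\bar\varepsilon^2}\Big\}\Big)^{T-1}.
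$$

## 3 Complexity analysis of two-cut DDP

This section proves Theorem 2.2. We construct a run in which every iteration rotates the trial points and slopes and shrinks them very slightly.

The idea is as follows. Rule (5) with a small weight is a first-order lag, and three lags in a feedback loop can oscillate, as in the classical phase-shift oscillator. Three stages with weights of order $\omega$ will sustain a rotation of frequency $\omega$. This rotation forces weights of order $\omega^2$ on the two preceding stages. Together with one more stage, they sustain a rotation of frequency $\omega^2$, and so on.

### 3.1 Self-similar runs

Consider $S+1$ stages with complex states, $x_0=0$, and costs

$$
F_{t+1}(u,x)=\tfrac12\|u-C_tx\|^2+\tfrac12\langle x,H_tx\rangle,\qquad t=0,\dots,S.\tag{6}
$$

Here $H_t$ is a positive diagonal matrix, $C_0=0$ and $C_S=0$. Each $X_t$ is the ball of radius $20$ about the origin, so $F^\star=0$.

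Suppose that stage $t+1$ uses an affine function with slope $s$ and depth $c$, and that its constraint is inactive. Its minimizer is then $C_tx-s$, and the tangent of $\mathcal V_t$ at $x$ has

$$
\text{slope }\ H_tx+C_t^*s,\qquad\text{depth }\ c+\tfrac12\|s\|^2+\tfrac12\langle x,H_tx\rangle .\tag{7}
$$

**Definition 3.1.** A *spiral of rate* $\eta\in(0,1)$ consists of the following data for $t=1,\dots,S$:

- vectors $x_t,\bar s_t,s_t$ with $d_t:=s_t-\bar s_t\neq0$, and real numbers $\bar c_t,c_t$;
- weights $\theta_t\in(\eta,1)$ and $\tilde\theta_t\in(0,1)$;
- diagonal matrices $Z_t$ whose entries have modulus $r=\sqrt{1-\eta}$, with $C_tZ_t=Z_{t+1}C_t$ for $t<S$.

Put $(\tilde s_t,\tilde c_t)=(1-\tilde\theta_t)(\bar s_t,\bar c_t)+\tilde\theta_t(s_t,c_t)$, $(\tilde s_{S+1},\tilde c_{S+1})=0$, and $\tilde x_t=x_t-\tilde\theta_td_t$. We require $\|x_t\|,\|\tilde x_t\|<20$ and

$$x_t=C_{t-1}x_{t-1}-\bar s_t,\tag{S1}$$

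$$s_t=H_tx_t+C_t^*\tilde s_{t+1},\qquad c_t=\tilde c_{t+1}+\tfrac12\|\tilde s_{t+1}\|^2+\tfrac12\langle x_t,H_tx_t\rangle,\tag{S2}$$

$$\theta_td_t=(Z_t-I)\bar s_t,\qquad \theta_t(\bar c_t-c_t)=\eta\bar c_t,\tag{S3}$$

$$\langle d_t,Z_tx_t\rangle=\langle d_t,\tilde x_t\rangle=c_t-\bar c_t.\tag{S4}$$

**Lemma 3.2.** *Given a spiral, let $\Gamma_t^1=\langle\bar s_t,\cdot\rangle-\bar c_t$. Then $\Gamma_t^1\le\mathcal Q_t$. Two-cut DDP started from these functions has $x_t^k=Z_t^{k-1}x_t$, and each iteration multiplies both $F(x^k)$ and $m_0^k$ by $1-\eta$.*

*Proof.* By (S1), the first forward pass returns $(x_t)$. Let $\ell_t=\langle s_t,\cdot\rangle-c_t$. Condition (S4) says that $\ell_t$ and $\Gamma_t^1$ agree at $\tilde x_t$ and at $Z_tx_t$.

Since $\tilde x_t=C_{t-1}x_{t-1}-\tilde s_t$, the point $\tilde x_t$ minimizes $F_t(\cdot,x_{t-1})+\max\{\Gamma_t^1,\ell_t\}$, with multiplier $\tilde\theta_t$. The value function of this problem lies above the one for the affine function $(\tilde s_t,\tilde c_t)$ and touches it at $x_{t-1}$. The two therefore have the same tangent there. Backward induction using (7) and (S2) shows that the new cuts are the $\ell_t$.

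By (S1) and (S3),
$$Z_tx_t=C_{t-1}Z_{t-1}x_{t-1}-(\bar s_t+\theta_td_t).$$
Hence the next forward pass returns $(Z_tx_t)$ with multipliers $\theta_t$. These multipliers are unique because $d_t\ne0$. By (S3), the new shadows have slopes $Z_t\bar s_t$ and depths $(1-\eta)\bar c_t$. Multiplying all vectors by $Z_t$ and all depths by $1-\eta$ preserves (S1)–(S4), so the argument repeats.

It remains to check validity. Let $Q_t\le\mathcal Q_t$ be the cost-to-go function without the ball constraints. It is a positive definite quadratic form, and $Q_t(Z_tx)=(1-\eta)Q_t(x)$. Put $e_t=\sup(\Gamma_t^1-Q_t)<\infty$. If both cuts at stage $t+1$ lie below $Q_{t+1}$, or if $t=S$, then $\ell_t\le Q_t$. Condition (S3) now gives $(1-\eta)e_t\le(1-\theta_t)e_t$. Since $\theta_t>\eta$, we obtain $e_t\le0$, and backward induction finishes the proof. $\square$

### 3.2 Construction of a slow spiral

We first write the conditions in coordinates. Attach to each coordinate of stage $t$ its entry $z$ of $Z_t$, its entry $h$ of $H_t$, and numbers $P>0$ and $G\in\mathbb C$. The corresponding entries of $x_t$ and $\bar s_t$ are $\sqrt P$ and $G\sqrt P$.

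A coordinate may have one *successor* at stage $t+1$, with the same $z$ and with data $P^+,G^+$. The matrix $C_t$ maps the coordinate to its successor with factor
$$\gamma=(1+G^+)\sqrt{P^+/P}.$$
Coordinates without a successor have $\gamma=0$. Coordinates without a predecessor have $G=-1$. Then (S1) holds.

Define $s_t$ by the first equation of (S3), and write $\tilde\theta_t=\lambda_t\theta_t$. The first equation of (S2) becomes

$$
h=G+\frac{G(z-1)}{\theta_t}-K,\qquad K=\frac{P^+}{P}\big(G^++|G^+|^2\big)\big(1+\lambda_{t+1}(z-1)\big),\tag{8}
$$

with $K=0$ if there is no successor. We use (8) to define $h$, so we must make its right side real and positive.

Put $v_t=\eta\bar c_t$. Given (S3), condition (S4) is equivalent to

$$
\sum P\operatorname{Re}\big((z-1)z^*G\big)=-v_t,\tag{9}
$$

$$
\lambda_t=-\frac{\sum P|z-1|^2\operatorname{Re}G}{\sum P|z-1|^2|G|^2},\tag{10}
$$

where the sums run over the coordinates of stage $t$.

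Now fix $J\ge1$ and a small $\omega>0$. Put $S=3J+2$ and

$$
\omega_1=\omega,\quad\omega_{j+1}=\omega_j^2,\qquad W_1=1,\quad W_{j+1}=\omega_j^4W_j/864,\qquad\bar v=\omega_J^6W_J .
$$

For $j=1,\dots,J$ and $\nu=1,\dots,5$, place a coordinate $(j,\nu)$ at stage $3(J-j)+\nu$. For $\nu<5$, its successor is $(j,\nu+1)$. These coordinates have $z=z_j:=re^{i\omega_j}$ and

$$
(P_{j1},\dots,P_{j5})=W_j\,\big(\omega_j^4/36,\ \omega_j^2/6,\ 1,\ 60,\ 100\big).
$$

Also place coordinates $(0,1)$ and $(0,2)$ at stages $S-1$ and $S$. They have no predecessor or successor, and they have $z=-r$ and $G=-1$.

Thus $(j,3)$ is alone at its stage, while $(j,4)$ and $(j,5)$ share their stages with $(j-1,1)$ and $(j-1,2)$. Every stage has at most two complex coordinates.

For the moment, treat $\eta,v_2,\dots,v_S\in[0,\bar v]$ as independent parameters. All limits below are taken as $\omega\to0$ and are uniform in $J$, in $j$, and in these parameters.

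**Lemma 3.3.** *For $\omega$ below an absolute constant, the remaining data and $v_1$ can be chosen continuously in the parameters so that (8)–(10) hold with real $h$. They satisfy $v_1\sim\bar v/72$ and $\lambda_t\to1$. For $j\ge1$, the coordinate $(j,\nu)$ and the weight of its stage behave as follows.*

| $\nu$ | $\lim G$ | $\theta_t\sim$ | $\lim h$ | $\lim\lvert\gamma\rvert^2$ |
|---|---|---|---|---|
| 1 | $-1$ | $\omega_j^2/3$ | $2$ | $3/2$ |
| 2 | $-1$ | $\omega_j^2/3$ | $7/2$ | $3/2$ |
| 3 | $-1$ | $\omega_j/12$ | $2$ | $51$ |
| 4 | $-(1+2i)/10$ | $\omega_j/3$ | $1/6$ | $13/6$ |
| 5 | $(1-3i)/10$ | $\omega_j/3$ | $1$ | $0$ |

*Moreover, $P_{01}\sim6\omega$, $P_{02}\sim15\omega$, and $h_{01}=h_{02}=3(1+r)/\omega-1$.*

*Proof.* Let $\Omega_j=(z_j-1)z_j^*=r^2-z_j^*$. Since $\eta\le\bar v\le\omega_j^6W_j$,

$$
\operatorname{Re}\Omega_j\sim\omega_j^2/2,\qquad\operatorname{Re}(z_j-1)\sim-\omega_j^2/2,\qquad\operatorname{Im}\Omega_j=\operatorname{Im}z_j\sim\omega_j .\tag{11}
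$$

*Equation (9).* Let $w_{j\nu}=P_{j\nu}\operatorname{Re}(\Omega_jG_{j\nu})$ be the term contributed by $(j,\nu)$. Since $G_{j1}=-1$, we have $w_{j1}\sim-\omega_j^6W_j/72$. Set $v_1=-w_{J1}$. With $t$ denoting the stage of the coordinate on the left, require

$$
w_{j5}=30\omega_jW_j,\qquad w_{14}=12\omega,\qquad w_{j4}=-w_{j-1,1}-v_t\quad(j\ge2),
$$

$$
w_{j3}=-v_t,\qquad w_{j2}=-w_{j+1,5}-v_t,\qquad P_{0\nu}=\frac{w_{1,\nu+3}+v_t}{r+r^2},
$$

where $w_{J+1,5}=0$. These requirements give (9) at every stage. They also give $w_{j4}\sim12\omega_jW_j$ and the stated behavior of $P_{0\nu}$.

For $\nu=2,3$, set $\operatorname{Re}G_{j\nu}=-1+\omega_j^2$ and determine $\operatorname{Im}G_{j\nu}$ from the required value of $w_{j\nu}$. Since $w_{j\nu}/P_{j\nu}=O(\omega_j^4)$, relation (11) yields

$$
\operatorname{Im}G_{j\nu}\sim-\omega_j/2,\qquad\operatorname{Re}\big(G_{j\nu}+|G_{j\nu}|^2\big)\sim-3\omega_j^2/4\qquad(\nu=2,3).\tag{12}
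$$

*Equations (8) and (10).* Treat the stages in the order $t=S,\dots,1$. Each has exactly one coordinate $(j,\nu)$ with $\nu\le3$, which we call its *leader*. At each stage, perform three operations.

1. If the leader has $j=0$, set $\theta_t=\omega/3$. Otherwise set $\theta_t=\operatorname{Im}(G(z-1))/\operatorname{Im}(K-G)$, using the leader's data. In both cases the leader's $h$ is real.
2. If there is a second coordinate, determine its $G$ from two real linear equations: the required value of $w$, and $\operatorname{Im}h=0$.
3. Define $\lambda_t$ by (10).

We check that these operations are well defined and have the stated limits. The leader has $G\to-1$. The quantity $P|z-1|^2$ of the second coordinate is $O(\omega)$ times that of the leader. Thus $\lambda_t\to1$ whenever the second coordinate has bounded $G$.

For a leader $(j,\nu)$ with $j\ge1$ and $\nu=1,2$, we have $P^+/P=6/\omega_j^2$. By (11), (12) and $\lambda_{t+1}\to1$,

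$$
\operatorname{Re}K\to6\big(-\tfrac34+\tfrac12\big)=-\tfrac32,\qquad\operatorname{Im}K\sim-3/\omega_j .
$$

Since $\operatorname{Im}(G(z-1))\sim-\omega_j$, we obtain $\theta_t\sim\omega_j^2/3=\omega_{j+1}/3$. The real part of $G(z-1)$ is asymptotic to $\omega_j^2/2$ for $\nu=1$ and to $\omega_j^2$ for $\nu=2$. Hence $h\to2$ and $h\to7/2$, respectively.

For a coordinate $(j,5)$ or $(j,4)$, we therefore have $(z_j-1)/\theta_t\to3i$. After its first equation is divided by $P\omega_j$, the linear system of the second operation tends to the nonsingular system

$$
\operatorname{Im}G=-\lim\frac{w}{P\omega_j},\qquad3\operatorname{Re}G+\operatorname{Im}G=\lim\operatorname{Im}K .
$$

For $\nu=5$ we have $K=0$, so $G\to(1-3i)/10$ and $h\to1$. For $\nu=4$ this gives $K\to\frac13-\frac i2$, so $G\to-(1+2i)/10$ and $h\to\frac16$. For the leader $(j,3)$ we then have $K\to-3-12i$, so $\theta_t\sim\omega_j/12$ and $h\to2$. The last column of the table follows from the definition of $\gamma$.

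Errors do not accumulate with $J$. Both $G_{j3}$ and the value of $\lambda$ at its stage are fixed directly by (9) and (10), without reference to later stages. The three preceding stages are computed from these values in a fixed number of operations. The limits are therefore uniform, and every operation is continuous in the parameters. $\square$

We next choose the parameters so that $v_t=\eta\bar c_t$ does hold.

**Lemma 3.4.** *For $\omega$ below an absolute constant, some choice of the parameters gives a spiral with $0<\eta\le\bar v$ and $\bar c_1\ge1$.*

*Proof.* For small $\omega$, Lemma 3.3 gives $h>0$, $2\eta<\theta_t<1$, $0<\tilde\theta_t<1$, $d_t\ne0$ and $\|x_t\|,\|\tilde x_t\|<20$.

Define $c_t$ and $\bar c_t$ backward in $t$ by the second equations of (S2) and (S3). Thus $\bar c_t=c_t\theta_t/(\theta_t-\eta)$. Since $P_{15}=100$ and $h_{15}\to1$, we obtain

$$
1\le c_S\le\dots\le c_1,\qquad c_t\le\tilde c_t\le\bar c_t\le2c_t .
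$$

In particular, $\bar c_1\ge1$ and $\bar c_t\le2\bar c_1$. As $0<v_1\le\bar v/2$, the continuous map

$$
(\eta,v_2,\dots,v_S)\longmapsto\frac{v_1}{\bar c_1}\,(1,\bar c_2,\dots,\bar c_S)
$$

sends $[0,\bar v]^S$ into itself. By Brouwer's theorem it has a fixed point. At that point $\eta>0$ and $v_t=\eta\bar c_t$ for every $t$, including $t=1$. Hence (S1)–(S4) hold. $\square$

### 3.3 Reaching the spiral from Step 1

Step 1 can produce any sufficiently small slopes $s=(s_t)$: by (7), it suffices to take $x_t^0=H_t^{-1}(s_t-C_t^*s_{t+1})$, with $s_{S+1}=0$. The resulting depths are

$$
\hat c_t(s)=\frac12\sum_{l=t}^S\Big(\|s_{l+1}\|^2+\big\|H_l^{-1/2}(s_l-C_l^*s_{l+1})\big\|^2\Big).
$$

The cuts of the spiral are strictly deeper.

**Lemma 3.5.** *For $\omega$ below an absolute constant, the spiral of Lemma 3.4 has $\bar c_t>\hat c_t(\bar s)$ for every $t$.*

*Proof.* By (S2) and $\tilde c_l\ge c_l$,
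$$\bar c_t\ge\tfrac12\sum_{l=t}^S\big(\|\tilde s_{l+1}\|^2+\langle x_l,H_lx_l\rangle\big).$$
We have $\sum_l\|\bar s_l\|^2=O(1)$ and $\sum_l\|\tilde s_l-\bar s_l\|^2=O(\omega)$. Therefore

$$
\bar c_t-\hat c_t(\bar s)\ \ge\ o(1)+\sum\frac P2\Big(h-\frac{|G-K^0|^2}{h}\Big).
$$

Here the sum runs over the coordinates of stages $t,\dots,S$, and $K^0$ is $K$ without its last factor in (8). By Lemma 3.3 and (12), the terms have the following limits.

| coordinate | $(0,2)$ | $(1,5)$ | $(0,1)$ | $(1,4)$ | $(1,3)$ | $(1,2)$ |
|---|---|---|---|---|---|---|
| stage | $S$ | $S$ | $S-1$ | $S-1$ | $S-2$ | $S-3$ |
| limit | $45$ | $45$ | $18$ | $-45$ | $-36$ | $-3/14$ |

The absolute values of all other terms sum to $O(\omega^2+\sum_{j\ge2}W_j)=o(1)$. Every partial sum starting at stage $S$ is thus at least $26-o(1)$. $\square$

The following proposition, proved in Appendix A, uses the first iterations of the method to lower the initial cuts by the required amounts.

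**Proposition 3.6.** *Suppose that (6), written in the form (2) with $\rho=1$, has a spiral of rate $\eta$ with $\bar c_t>\hat c_t(\bar s)$ for all $t$. One can add a first stage with two variables, and one real variable to each of the stages $1,\dots,S$, so that two-cut DDP started at Step 1 from a suitable point has*
$$p_0^k=(1-\eta)^{k-4}p_0^4>0\qquad(k\ge4).$$
*The enlarged problem has the form (2), with $\mu$ replaced by $\min\{\mu,\frac12\}$ and $\max_t\|B_t\|^2$ increased to at most its maximum with $2$.*

**Proof of Theorem 2.2.** Take $J=\lfloor(T-4)/3\rfloor$ and $\omega=180/\kappa$, and use the spiral of Lemma 3.4. For a coordinate $x$ with successor $u$, put $q=h+|\gamma|^2$. Then

$$
\tfrac12|u-\gamma x|^2+\tfrac h2|x|^2=\tfrac{h}{2q}|u|^2+\tfrac12\big|q^{-1/2}\gamma^*u-q^{1/2}x\big|^2 .
$$

A coordinate without a successor contributes the penalty $\frac12|h^{1/2}x|^2$. One without a predecessor contributes $\frac12|u|^2$ to $f_t$. By Lemma 3.3, $h/q\ge1/30$ and $q\le6/\omega$ for small $\omega$. Hence (6) has the form (2) with $\rho=1$, $\mu=1/30$, and condition number at most $180/\omega=\kappa$.

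For $\kappa\ge180^3$ we have $\omega^3\le\kappa^{-2}$, so

$$
\eta\le\omega_J^6=\omega^{3\cdot2^J}\le\kappa^{-2^{J+1}}=\kappa^{-2^{\lfloor(T-1)/3\rfloor}} .
$$

For a), apply Lemma 3.2 with $x^0=x^1$. Then $p_0^k=g^k$ and $p_0^1\ge-m_0^1=\frac12\|x_1\|^2+\bar c_1\ge1$. For b), apply Lemma 3.5 and Proposition 3.6.

The two problems have at most $3J+4\le T$ stages. Appending uncoupled stages with cost $\frac12\|x_t\|^2$ gives exactly $T$ stages without changing the runs. $\square$

## 4 Proofs of the upper bounds

Throughout this section $\mu=\rho=1$. Let $\delta_t^k=m_t^k-\Gamma_t^k(x_t^k)$. Telescoping the identities of Step 2 gives the standard formula

$$
\sum_{l=t+1}^TF_l(x_l^k,x_{l-1}^k)-m_t^k=\sum_{l=t+1}^{T-1}\delta_l^k .\tag{13}
$$

In particular, $g^k=\sum_{t=1}^{T-1}\delta_t^k$.

**Proof of Theorem 2.3.** As in [1], we follow a gap at each stage and account for the motion of the preceding state. For $0\le t\le T-1$, put

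$$
\Delta_t^k=\|x_t^{k+1}-x_t^k\|,\qquad e_t^k=\mathcal Q_t(x_t^k)-m_t^k,\qquad I_{t+1}^k=\mathcal V_t(x_t^k;\Gamma_{t+1}^{k+1})-m_t^k ,
$$

and let $\Sigma^k=\sum_{t=1}^{T-1}(\Delta_t^k)^2$. Proposition 2.1(a) gives $\delta_t^{k+1}\le\frac\kappa2(\Delta_t^k)^2$. By (13),

$$
0\le e_t^{k+1}\le\tfrac\kappa2\Sigma^k,\qquad g^{k+1}\le\tfrac\kappa2\Sigma^k .\tag{14}
$$

Since $\Gamma_{t+1}^{k+1}$ lies above a shadow, $I_{t+1}^k\ge0$. By strong convexity, the minimizer defining $\mathcal V_t(x_t^k;\Gamma_{t+1}^{k+1})$ is within $(2I_{t+1}^k)^{1/2}$ of $x_{t+1}^k$. Proposition 2.1(c) then gives

$$
(\Delta_{t+1}^k)^2\le4I_{t+1}^k+\tfrac\kappa2(\Delta_t^k)^2 .\tag{15}
$$

The nonnegative function $\mathcal Q_t-\ell_t^{k+1}$ equals $e_t^k-I_{t+1}^k$ at $x_t^k$ and is at least $e_t^{k+1}$ at $x_t^{k+1}$. By Proposition 2.1(b),

$$
I_{t+1}^k\le e_t^k-e_t^{k+1}+(2\kappa e_t^k)^{1/2}\Delta_t^k+\tfrac\kappa2(\Delta_t^k)^2 .\tag{16}
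$$

This also holds for $t=0$, where $\Delta_0^k=0$.

Fix $k\le k'$. Put $U_t=\sum_{j=k}^{k'}(\Delta_t^j)^2$ and $U=\sum_{t=1}^{T-1}U_t$. Sum (15) and (16) over the iterations $k+1,\dots,k'$. With (14) and the Cauchy–Schwarz inequality, this gives

$$
U_{t+1}\le(1+2\kappa)\Sigma^k+4\kappa\sqrt{UU_t}+\tfrac52\kappa U_t\le3\kappa\Sigma^k+7\kappa\sqrt{UU_t}.
$$

Suppose $U>0$ and let $a=\Sigma^k/U\le1$. Since $U_0=0$, induction gives $U_t/U\le64\kappa^2a^{2^{1-t}}$. Some $t\in\{1,\dots,T-1\}$ has $U_t/U\ge2^{t-T}$, because these thresholds sum to less than one. As $(T-t)2^{t-1}\le2^{T-2}$, we conclude that
$$a\ge(128\kappa^2)^{-2^{T-2}}\ge1/N.$$

Letting $k'\to\infty$ shows that $R^k:=\sum_{j\ge k}\Sigma^j\le N\Sigma^k$ for every $k$. Hence $R^{k+1}\le(1-1/N)R^k$ and $R^1\le NTD^2$. By (14), $g^{k+1}\le\frac\kappa2NTD^2e^{-(k-1)/N}$, which proves the theorem. $\square$

For consistent families, a single backward pass already makes measurable progress.

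**Lemma 4.1.** *Let $(\Gamma_t)$ be consistent, with forward pass $(x_t)$ and gap $g$. Let $\Gamma_t^+=\max\{\Gamma_t,\ell_t\}$ be the result of a backward pass. Then $(\Gamma_t^+)$ is consistent, and*
$$\mathcal V_0(x_0;\Gamma_1^+)-\mathcal V_0(x_0;\Gamma_1)\ge(4\kappa)^{1-T}g .$$

*Proof.* Both $\Gamma_t$ and $\ell_t$ lie below $\mathcal V_t(\cdot;\Gamma_{t+1}^+)$, which proves consistency.

Let $I_t=\mathcal V_{t-1}(x_{t-1};\Gamma_t^+)-m_{t-1}$, so that $I_T=0$. The optimality conditions give an affine function $\Lambda\le\Gamma_t$, exact at $x_t$, such that $x_t$ minimizes $F_t(\cdot,x_{t-1})+\Lambda$ on $X_t$. Write
$$\ell_t-\Lambda=b+\langle d,\cdot-x_t\rangle,\qquad b=\delta_t+I_{t+1}.$$
Since $\Lambda\le\mathcal V_t(\cdot;\Gamma_{t+1}^+)$, Proposition 2.1(b) gives $\|d\|^2\le2\kappa b$.

Take $\theta=1/(2\kappa)$. Strong convexity and $\Gamma_t^+\ge(1-\theta)\Lambda+\theta\ell_t$ yield

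$$
I_t\ge\theta b-\tfrac12\theta^2\|d\|^2\ge\frac{\delta_t+I_{t+1}}{4\kappa}.
$$

Consistency gives $\delta_t\ge0$, so the claim follows from (13). $\square$

**Proof of Theorem 2.4.** a) We first show that Step 4′ preserves consistency. Put $\tilde\Gamma_t=(1-\tilde\theta_t)\Gamma_t^k+\tilde\theta_t\ell_t$ and $\tilde\Gamma_T=0$. The function $\mathcal V_t(\cdot;\tilde\Gamma_{t+1})$ lies below $\mathcal V_t(\cdot;\Gamma_{t+1}^+)$ and touches it at $x_t^k$. Its tangent there is therefore $\ell_t$. Since $\mathcal V_t$ is concave in its second argument,

$$
\begin{aligned}
\Gamma_t^{k+1}&\le(1-\pi_t)\mathcal V_t(\cdot;\Gamma_{t+1}^k)+\pi_t\mathcal V_t(\cdot;\tilde\Gamma_{t+1})\\
&\le\mathcal V_t\big(\cdot;(1-\pi_t)\Gamma_{t+1}^k+\pi_t\tilde\Gamma_{t+1}\big)=\mathcal V_t(\cdot;\Gamma_{t+1}^{k+1}).
\end{aligned}
$$

The last equality uses $\pi_{t+1}=\pi_t\tilde\theta_{t+1}$. Also $\Gamma_1^{k+1}=\tilde\Gamma_1$, so $m_0^{k+1}=\mathcal V_0(x_0;\Gamma_1^+)$.

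For both methods, Lemma 4.1 now gives
$$m_0^{k+1}-m_0^k\ge g^k/N\ge(F^\star-m_0^k)/N.$$
Hence $g^k\le N(F^\star-m_0^k)\le Ng^1e^{-(k-1)/N}$, which proves a).

b) Fix $g>0$ and consider the iterations with $g<g^k\le2g$. By strong convexity, their trial points lie within $2\sqrt g$ of the optimal solution. Put
$$a=\sqrt{g/T^3},\qquad \varrho_t^k=\big(\mathcal Q_t(x_t^k)-\Gamma_t^k(x_t^k)\big)^{1/2}.$$
Since $(\varrho_t^k)^2\ge\delta_t^k$, some $t<T$ has $\varrho_t^k>(T-t)a$. Assign iteration $k$ to the largest such $t$. Then

$$
(\mathcal Q_t-\ell_t^{k+1})(x_t^k)\le\mathcal Q_t(x_t^k)-m_t^k\le(\varrho_{t+1}^k)^2\le(T-t-1)^2a^2 .
$$

This cut is never discarded. By Proposition 2.1(b), any later iteration $k'$ assigned to $t$ has $\|x_t^{k'}-x_t^k\|>a\sqrt{2/\kappa}$. Comparing volumes, at most $(1+\sqrt{8\kappa T^3})^n$ iterations are assigned to each $t$. Finally, $g^k\le Ng^1$ for all $k$, and at most $1+2L$ intervals $(g,2g]$ cover $(\bar\varepsilon,Ng^1]$. $\square$

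## 5 Conclusion

On penalized problems, two-cut DDP needs $\kappa^{2^{\Theta(T)}}$ iterations per digit in the worst case. This already happens with five state variables, where multi-cut DDP is polynomial in $T$. Product weights restore consistency and give a singly exponential bound with the same memory.

Several points remain open. The constant multiplying $T$ in the second exponent is only located between $1/3$ and $1$. The constant $\kappa_0$ and the size of $p_0^4$ in Theorem 2.2(b) have not been computed. The slow runs start from specially chosen points, and no claim is made about typical ones. It would also be useful to know whether some aggregation rule with two cuts per stage is polynomial in $T$ in fixed dimension.

## Appendix A. Proof of Proposition 3.6

The added variables carry a signal that takes the values $1,\frac12,0,0,\dots$ at successive iterations. The first value creates a deep cut at each stage. The second makes rule (5) mix a small multiple of that cut into the shadow. We choose constants in the order $\sigma$, $\tau$, $(\xi_t)$, $M$.

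**The added variables.** Fix a smooth function $\chi$, supported in $[\frac13,\frac23]$, with $\chi'=1$ on $[\frac25,\frac35]$. Let $\bar\xi=1/(4\max|\chi''|)$. Give stages $1,\dots,S$ a variable $y_t\in[0,2]$, and put $y_{S+1}=0$. For $t=1,\dots,S+1$, add to $F_t$ the function

$$
\psi_t(y_t,y_{t-1})=\tfrac12y_t^2-\sigma y_ty_{t-1}+\tfrac18y_{t-1}^2+\xi_t\sigma^{2t}\chi(\sigma^{-t}y_t),
$$

where $0<\sigma\le\frac14$, $|\xi_t|\le\bar\xi$ and $\xi_{S+1}=0$.

This function is the penalty $\frac12(2\sigma y_t-\frac12y_{t-1})^2$ plus a $\frac12$-strongly convex function of $y_t$. It is nonnegative and vanishes at the origin. Moreover, $\psi_t-y_{t-1}^2/16$ is convex.

For now, suppose that the input $y_0$ equals $1$ at iteration 1, equals $\frac12$ at iteration 2, and equals $0$ afterwards.

**Step 1.** Take $y_t^0=0$ for $t\ge1$. As in Subsection 3.3, we can obtain
$$\Gamma_t^1(x,y)=\langle s_t^0,x\rangle-\hat c_t(s^0)$$
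for any sufficiently small slopes $s^0$.

**Iteration 1.** The forward pass gives $y_t=\sigma^t$, and its $x$-components are linear in $s^0$. Define $\alpha_S=\frac14$, $\beta_S=\frac18$, and

$$
\alpha_{t-1}=\tfrac14-\sigma^2(1-\alpha_t),\qquad\beta_{t-1}=\tfrac18+\sigma^2\big(\beta_t-\tfrac12(1-\alpha_t^2)\big).
$$

Uniformly in $t$, we have $\alpha_t=\frac14+O(\sigma^2)$ and $\beta_t=\frac18+O(\sigma^2)$. Fix $\sigma$ so small that

$$
0<\alpha_t<\tfrac13,\qquad\alpha_t(1-\alpha_t)>\beta_t,\qquad\big|\beta_t/\alpha_t-\tfrac12\big|<\min\{\tfrac1{10},\bar\xi/2\}.\tag{17}
$$

For small $s^0$, we claim that the new cuts are

$$
\ell_t^2(x,y)=\langle s_t^1,x\rangle-c_t^1+\sigma^t\alpha_ty-\sigma^{2t}\beta_t ,
$$

where $s^1$ is linear and $c^1$ is quadratic in $s^0$, and neither depends on $(\xi_t)$.

This holds for $t=S$. Suppose that it holds at stage $t$. With $\ell_t^2$ alone, the backward minimizer has $y=\sigma^t(1-\alpha_t)$, where the term involving $\chi$ vanishes. At that minimizer,
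$$\ell_t^2-\Gamma_t^1=\sigma^{2t}\big(\alpha_t(1-\alpha_t)-\beta_t\big)+O(\|s^0\|^2)>0.$$
So only the new cut is active. Computing the tangent gives the claim at stage $t-1$.

**Choice of $s^0$.** For small $\tau>0$, consider the following equations in $s^0$ and $\vartheta=(\vartheta_t)$:

$$
(1-\vartheta_t)s_t^0+\vartheta_ts_t^1=\tau\bar s_t,\qquad(1-\vartheta_t)\hat c_t(s^0)+\vartheta_t(c_t^1+\sigma^{2t}\beta_t)=\tau^2\bar c_t .\tag{18}
$$

The left sides form a polynomial map that vanishes at the origin. Its derivative there is $(s^0,\vartheta)\mapsto(s^0,(\sigma^{2t}\beta_t\vartheta_t)_t)$, which is invertible. The inverse function theorem gives a solution of size $O(\tau)$.

The second equation then gives $\vartheta=O(\tau^2)$, and the first gives $s^0=\tau\bar s+O(\tau^3)$. Substituting back,
$$\sigma^{2t}\beta_t\vartheta_t=\tau^2\big(\bar c_t-\hat c_t(\bar s)\big)+O(\tau^4).$$
By hypothesis, $\vartheta_t\in(0,1)$ for small $\tau$.

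**Iteration 2.** Let $\zeta_t$ be the number for which $\ell_t^2$ and $\Gamma_t^1$ agree at $(\tau x_t,\sigma^t\zeta_t)$. Then $\zeta_t=\beta_t/\alpha_t+O(\tau^2)$. Put $\zeta_0=\frac12$ and
$$\xi_t=\zeta_{t-1}-\zeta_t-\vartheta_t\alpha_t .$$
By (17), $\zeta_t\in[\frac25,\frac35]$ and $|\xi_t|\le\bar\xi$ for small $\tau$.

The point $(\tau x_t,\sigma^t\zeta_t)$ satisfies the forward optimality conditions with multiplier $\vartheta_t$. Stationarity in $x$ follows from (S1) and (18), and stationarity in $y$ is the definition of $\xi_t$. The multiplier is unique, since the point is interior and the two slopes differ. Thus

$$
\overline\Gamma_t^2(x,y)=\langle\tau\bar s_t,x\rangle-\tau^2\bar c_t+\vartheta_t\alpha_t\sigma^ty .
$$

The function $\mathcal V_t(\cdot;\Gamma_{t+1}^3)-y^2/16$ is convex. Hence the next cut satisfies

$$
\ell_t^3(\tau x_t,0)\le\mathcal Q_t(\tau x_t,0)-\sigma^{2t}\zeta_t^2/16 .
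$$

Both $\mathcal Q_t(\tau x_t,0)$ and $\overline\Gamma_t^2(\tau x_t,0)$ are $O(\tau^2)$. Fix $\tau$ so small that $\ell_t^3(\tau x_t,0)<\overline\Gamma_t^2(\tau x_t,0)$ for every $t$.

**Later iterations.** At iteration 3 the trial points are $(\tau x_t,0)$. The cuts $\ell_t^3$ are inactive, so $\overline\Gamma_t^3=\overline\Gamma_t^2$.

From then on, all stored cuts are nondecreasing in $y$. Every subproblem therefore has $y_t=0$, and every new cut has zero slope in $y$. The $x$-components follow the run of Lemma 3.2, scaled by $\tau$. In particular, for $k\ge3$ the forward value at stage 1 is

$$
-\tau^2(1-\eta)^{k-3}\big(\tfrac12\|x_1\|^2+\bar c_1\big)<0 .\tag{19}
$$

**The first stage.** It remains to generate the signal. Let
$$a^0=(-27,-9),\quad a^1=(9,3),\quad a^2=(-3,0),\quad a^k=0\ \ (k\ge3),$$
and define

$$
\phi(a)=\tfrac12\|a\|^2+4\|a\|_1+20\operatorname{dist}_1\big(a,[-3,9]\times[-3,3]\big),
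$$

where $\operatorname{dist}_1$ is the distance in the $1$-norm. Then
$$\partial\phi(a^1)=[13,33]\times[7,27],\quad\partial\phi(a^2)=[-27,-7]\times[-4,4],\quad\partial\phi(0)=[-4,4]^2.$$
Thus $-a^{k-1}$ is interior to $\partial\phi(a^k)$ for every $k\ge1$.

Add a stage 0 with variable $a\in[-27M,27M]^2$, cost $M^2\phi(a/M)$, and starting point $Ma^0$. Add the penalty $\frac12\|a\|^2$ to stage 1, and set $y_0=(5a_2-a_1)/(6M)$. For $M\ge1$, the new coupling matrix has squared norm at most $2$.

For $k\le2$, the cut generated at $Ma^k$ differs from the tangent of $\frac12\|\cdot\|^2$ by $O(1)$ in value on the box and by $O(1/M)$ in slope. The point $a^2$ is closer to $a^1$ than to $a^0$, and $a^3$ is closer to $a^2$ than to $a^1$. So, for large $M$, the first three trial points are $Ma^1$, $Ma^2$ and $0$, with only the newest cut active. Later cuts have zero slope, and the trial point stays at $0$. This gives the signal $1,\frac12,0,0,\dots$.

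The stage-0 shadow at iteration 3 has value $-\frac92M^2+O(1)$ at the origin, and (19) increases with $k$. For large $M$ and $k\ge4$, the lower bound of the method therefore equals (19). The starting point and the first two trial points cost at least $M^2$, while later trial points cost $\tau^2(1-\eta)^{k-3}F(x)$, where $x$ is the point of the spiral. Hence $p_0^k=(1-\eta)^{k-4}p_0^4>0$ for all $k\ge4$. $\square$

## References

[1] P. Barros, V. Guigues, J. Liang and R. D. C. Monteiro. Dimension-free complexity guarantees for dual dynamic programming. arXiv:2606.10203, 2026.

[2] P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

[3] M. Díaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. *SIAM Journal on Optimization*, 33, 2023.

[4] K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, 27, 1983.

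[5] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191, 2022.

[6] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[7] J. Liang and R. D. C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. *Mathematics of Operations Research*, 49, 2024.

[8] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[9] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52, 1991.

[10] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196, 2022.
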